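# Schrödinger Approach to Local Control of Large Networks: Near-Optimality for Gradient Drifts and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run average control of a network of fully actuated agents with additive isotropic noise and quadratic control cost. Suppose that the passive drift is a Lipschitz gradient. Suppose also that the associated Schrödinger potential is confining and is a sum of nonnegative few-body terms whose Hessians have bounded total size at each agent. We prove that the centralized optimum is then approached, up to any prescribed relative and per-agent error, by controllers with finite memory in which each agent receives the disturbances of boundedly many nearby agents. The bounds do not depend on the size or shape of the network, and no convexity, weak coupling or uniform spectral gap is assumed. The key step shows that a feedback with dimension-free gain of order $1/\varepsilon$ attains the optimal cost within a factor $1+\varepsilon$. Conversely, for every smooth, globally Lipschitz single-agent drift that is not a gradient, we construct bounded-degree networks on which all such local controllers lose a fixed amount per agent.

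## I. Introduction

Robotic swarms, vehicle formations and power grids consist of many noisy agents, each able to communicate with only a few others. Bakshi, Fan and Theodorou [1] studied the long-run control of a population of Langevin agents, whose passive drift is a gradient. They reduced the problem to a Schrödinger operator and derived design constraints on its potential. Their agents do not interact, so individual feedback loses nothing, and they name networked systems as an eventual goal.

Once the agents are coupled, the optimal input of each depends on the states of all. The question addressed here is the following. Can a bounded amount of communication per agent bring the cost per agent arbitrarily close to the optimum, however large the network and however it is wired? On a lattice one can cut the network into large blocks and ignore the links between them. On an expander, every partition into small blocks cuts a fixed fraction of the links.

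Earlier answers require additional structure. For linear-quadratic problems, the optimal gain decays with distance in spatially invariant systems [2]. Shin et al. [3] proved that truncated feedback is exponentially near-optimal on graphs of subexponential growth, under uniform stabilizability and detectability. They leave nonlinear systems to future work. For networked Markov decision processes, the guarantees of [4], [5] rest on weak interactions, together with discounting and entropy regularization in [5]. Jackson and Lacker [6] bound the loss of fully distributed controls for convex costs or short horizons, and their bound vanishes for dense networks. The influence of distant players in sparse games is studied in [7], [8]. Decentralized values converge along locally-globally convergent graph sequences without convexity [9], but that result does not compare them with the centralized value.

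The first contribution of this paper is a bound on feedback gain. Let the Schrödinger potential be nonnegative and confining, with Hessian bounded by $M$. The optimal feedback may then have arbitrarily large gain. Theorem III.3 shows that a closed-loop drift with Lipschitz constant $9\sqrt M/\varepsilon$ achieves the optimal stationary cost within a factor $1+\varepsilon$, in every dimension. Near-optimality of Lipschitz policies for a fixed diffusion is known [10]. What we need is the dimension-free constant. The proof uses Moreau envelopes, as in Lasry–Lions regularization [11], and follows an exponential integral along the Hopf–Lax semigroup, as in [12].

The main contribution is Theorem IV.3. Under assumptions **(A0)–(A2)** below, it answers the question affirmatively on every interaction graph, including expanders and graphs of unbounded degree. The controllers exchange disturbances, as in system level synthesis [13]. They use a clock and finite memory, and they are designed offline from the full model. The communication radius is explicit but large, of order $\exp(O(\varepsilon^{-4}))$.

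The third contribution shows that the Langevin hypothesis is necessary. By Theorem V.2, every smooth, globally Lipschitz, non-gradient single-agent drift admits bounded-degree networks on which local control loses a fixed amount per agent. This remains true when each of $N$ agents has $o(\sqrt N)$ contacts. The obstruction adapts the overlap-gap argument of [14] and is related to the impossibility of sampling good codes with shallow circuits [15].

Section II states the problem. Section III proves the gain bound, Section IV builds the local controller, and Section V proves the converse. Section VI concludes.

## II. Control of Networked Populations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $|\cdot|_F$ for the Frobenius norm. There are $N$ agents with states $x_i\in\mathbb R^d$. The joint state is $x\in\mathbb R^n$, where $n=Nd$.

### A. Control problem

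The network starts from a deterministic state and obeys
$$dx=(F(x)+u)\,dt+dw. \tag{1}$$
Here $w=(w_1,\dots,w_N)$ is a standard Brownian motion and $F$ is smooth and globally Lipschitz. A control is *admissible* if it is progressively measurable, $\mathbb E\int_0^t|u|^2ds<\infty$ for all $t$, and $\sup_t\mathbb E|x(t)|^2<\infty$. Problem **(P1)** is to minimize
$$J(u)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(q(x)+\tfrac12|u|^2\Big)ds \tag{2}$$
over admissible controls, where $q$ is smooth with at most quadratic growth. The noise intensity and control price of [1] are set to one by rescaling. We denote the total drift by $\hat u=F(x)+u$.

**Definition II.1.** A control is *$m$-local* if there are sets $S_i\ni i$ such that:

- each $S_i$ has at most $m$ elements, and each agent belongs to at most $m$ of these sets;
- $\hat u_i$ is progressively measurable with respect to $(w_j)_{j\in S_i}$.

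The state $x_i$ then also depends only on $(w_j)_{j\in S_i}$. To implement such a control, agent $j$ recovers $w_j=x_j-x_j(0)-\int\hat u_j\,dt$ from its own trajectory and transmits it. Agent $i$ applies $u_i=\hat u_i-F_i(x)$, so it must also know the passive force acting on itself. If $F_i$ depends only on $x_i$, the second condition says exactly that $u_i$ depends only on $(w_j)_{j\in S_i}$.

For smooth $U$ with bounded Hessian and admissible $u$, Itô's formula gives
$$\lim_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(\hat u\cdot\nabla U+\tfrac12\Delta U\Big)ds=0. \tag{3}$$

### B. Schrödinger representation

The following assumptions hold until the end of Section IV.

- **(A0)** $F=-\nabla\nu$, where $\nu$ is smooth with bounded Hessian.
- **(A1)** The potential $V=q+\frac12|\nabla\nu|^2-\frac12\Delta\nu$ tends to $+\infty$ as $|x|\to\infty$.
- **(A2)** $V=\sum_aV_a$, a finite sum over sets $a$ of at most $k$ agents. Each $V_a\ge0$ is a smooth function of $(x_i)_{i\in a}$ with $\|\nabla^2V_a\|\le M_a$, and $\sum_{a\ni i}M_a\le M$ for every $i$.

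Assumption **(A1)** and the inequality $V\ge0$ are the design constraints of [1]. Neither **(A0)** nor **(A1)** has to hold uniformly in $N$. Two agents are adjacent in the *interaction graph* if they lie in a common set $a$.

Assumption **(A2)** implies $\|\nabla^2V\|\le M$. A nonnegative function $g$ with $\|\nabla^2g\|\le L$ satisfies $|\nabla g|^2\le2Lg$, as one sees by evaluating it at $x-\nabla g/L$. Hence, for $0<\varepsilon\le1$,
$$g(x+z)\le\Big(\sqrt{g(x)}+\sqrt{L/2}\,|z|\Big)^2\le(1+\varepsilon)g(x)+\frac L\varepsilon|z|^2. \tag{4}$$

Applying (3) to $\nu$ gives the equivalent integrator problem **(P2)** of [1]:
$$dx=\hat u\,dt+dw,\qquad J(u)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(V(x)+\tfrac12|\hat u|^2\Big)ds. \tag{5}$$

By **(A1)**, the operator $-\frac12\Delta+V$ has a lowest eigenvalue $c$ with a smooth, positive, normalized eigenfunction $\psi$ [16]. Put $\varphi=\log\psi$ and $p=\psi^2$. Then
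$$\tfrac12\Delta\varphi+\tfrac12|\nabla\varphi|^2=V-c,\qquad \mathbb E_p\big[V+\tfrac12|\nabla\varphi|^2\big]=c. \tag{6}$$
A Gaussian trial function gives $c\le\min V+\frac12\sqrt M\,n$. The next lemma is standard.

**Lemma II.1.** *Every admissible control satisfies $J(u)\ge c$.*

*Proof.* Assume $J(u)<\infty$, and let $A_t\ge0$ be the integral in (5). By (6),
$$X_t=\exp\Big(\varphi(x(t))-A_t+ct-\int_0^t\hat u\cdot dw\Big)$$
is a positive local martingale, so $\mathbb EX_t\le X_0$. After division by $t$, each of $\varphi(x(t))$, $\int_0^t\hat u\cdot dw$ and $(\log X_t)^+$ tends to zero in probability. Thus $\mathbb P(A_t\ge(c-\eta)t)\to1$ for every $\eta>0$. Since $A_t\ge0$, the claim follows. ∎

Measuring length in units of $M^{-1/4}$ and time in units of $M^{-1/2}$ divides costs and gains by $\sqrt M$. We therefore take $M=1$ in Sections III and IV, except in the statements of the two theorems.

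## III. Feedback of Bounded Gain

This section uses only **(A1)**, $V\ge0$ and $\|\nabla^2V\|\le1$. If $\nabla\Phi$ is Lipschitz and $e^{2\Phi}$ is integrable, the feedback $\hat u=\nabla\Phi(x)$ has stationary density proportional to $e^{2\Phi}$. Its stationary cost is
$$e(\Phi)=\frac{\int\big(V+\frac12|\nabla\Phi|^2\big)e^{2\Phi}dx}{\int e^{2\Phi}dx}\ \ge\ c, \tag{7}$$
where the inequality is the Rayleigh–Ritz principle.

The optimal feedback $\nabla\varphi$ admits no gain bound. For example, let $n=1$ and let $V$ be an even double well with minimum zero. Then $c\le\frac12$ and $\varphi''(0)=2(V(0)-c)$, which is arbitrarily large if the barrier is high.

### A. Estimates on the ground state

The first estimate below is the usual semiconcavity of a value function. The second is a stationary form of the Hessian estimate in the adjoint method [17].

**Lemma III.1.** *We have $\nabla^2\varphi\succeq-\frac43I$ everywhere, and*
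$$\mathbb E_p|\nabla^2\varphi|_F^2=-2\,\mathbb E_p[\nabla V\cdot\nabla\varphi]<\infty. \tag{8}$$

*Proof.* The Feynman–Kac formula on $[0,1]$, with the Cameron–Martin shift $\mp tz$, gives
$$\psi(x\pm z)=\mathbb E\Big[e^{\pm z\cdot w(1)-|z|^2/2}\,e^{-\int_0^1(V(x+w(t)\pm(1-t)z)-c)\,dt}\,\psi(x+w(1))\Big].$$
Apply the Cauchy–Schwarz inequality and the bound $\frac12V(y+h)+\frac12V(y-h)\le V(y)+\frac12|h|^2$. This yields
$$\sqrt{\psi(x+z)\psi(x-z)}\ge e^{-|z|^2/2-|z|^2/6}\,\psi(x),$$
which is the first claim.

Let $b=\partial_l\varphi$. Differentiating (6) gives $\frac12\nabla\cdot(p\nabla b)=p\,\partial_lV$. For a smooth cutoff $\chi$, multiply by $\chi^2b$ and integrate:
$$\tfrac12\mathbb E_p|\nabla(\chi b)|^2=-\mathbb E_p[\chi^2b\,\partial_lV]+\tfrac12\mathbb E_p[b^2|\nabla\chi|^2].$$
Both $b$ and $\partial_lV$ lie in $L^2(p)$, by (6) and $|\nabla V|^2\le2V$. Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$, and sum over $l$. ∎

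### B. Regularization of the value function

For $0\le s\le\frac14$, the map $\Gamma_s(y)=y+s\nabla\varphi(y)$ is the gradient of a function with Hessian at least $\frac23I$. It is therefore a diffeomorphism of $\mathbb R^n$. Consider the Moreau envelope
$$\varphi_s(x)=\min_y\Big\{\varphi(y)+\frac{|x-y|^2}{2s}\Big\},\qquad\varphi_0=\varphi.$$
The minimizer solves $x=\Gamma_s(y)$. Hence $\varphi_s(x)$ is smooth in $(s,x)$, and
$$\varphi_s(x)=\varphi(y)+\tfrac s2|\nabla\varphi(y)|^2,\qquad\nabla\varphi_s(x)=\nabla\varphi(y),\qquad\partial_s\varphi_s=-\tfrac12|\nabla\varphi_s|^2. \tag{9}$$
Its Hessian is $\nabla^2\varphi\,(I+s\nabla^2\varphi)^{-1}$ evaluated at $y$, so
$$-2I\preceq\nabla^2\varphi_s\preceq s^{-1}I. \tag{10}$$

Define
$$\Phi_s=\varphi_s-sV,\qquad Z(s)=\int e^{2\Phi_s}dx\le Z(0)=1.$$
In high dimension, the density $e^{2\Phi_s}/Z(s)$ can be almost singular with respect to $p$. We estimate its cost through the total mass $Z$.

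**Lemma III.2.** *For $0\le s\le\frac14$, we have $\log Z(s)\ge-2sc(1+s^2)$.*

*Proof.* Substituting $x=\Gamma_s(y)$ and using (9),
$$Z(s)=\mathbb E_p\exp\Big(s|\nabla\varphi|^2+\log\det(I+s\nabla^2\varphi)-2sV\circ\Gamma_s\Big).$$
Since $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$, the log-determinant is at least $s\Delta\varphi-s^2|\nabla^2\varphi|_F^2$. Also
$$V\circ\Gamma_s\le V+s\nabla V\cdot\nabla\varphi+\tfrac{s^2}2|\nabla\varphi|^2.$$
By (6), the exponent is therefore at least
$$-2sc-s^2\big(|\nabla^2\varphi|_F^2+2\nabla V\cdot\nabla\varphi\big)-s^3|\nabla\varphi|^2.$$
The middle term has mean zero by (8), and $\mathbb E_p|\nabla\varphi|^2\le2c$. Jensen's inequality completes the proof. ∎

**Theorem III.3.** *Let $V\ge0$ be smooth on $\mathbb R^n$, tend to infinity at infinity, and satisfy $\|\nabla^2V\|\le M$. For every $0<\varepsilon\le1$ there is a smooth $\Phi$, with $e^{2\Phi}$ integrable, such that*
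$$\|\nabla^2\Phi\|\le\frac{9\sqrt M}{\varepsilon},\qquad e(\Phi)\le(1+\varepsilon)c.$$

*Proof.* Let $\tau=\varepsilon/4$. Let $g(s)$ be the mean of $V+\frac12|\nabla\varphi_s|^2$ under $e^{2\Phi_s}/Z(s)$. By (9),
$$\partial_s\Phi_s=-\big(V+\tfrac12|\nabla\varphi_s|^2\big)\le0.$$
Tonelli's theorem gives $Z(s)=1-2\int_0^sgZ$. Thus $\log Z$ is absolutely continuous with derivative $-2g$, and Lemma III.2 yields
$$\int_0^\tau g(s)\,ds\le\tau c(1+\tau^2).$$

Since $|\nabla V|^2\le2V$,
$$\tfrac12|\nabla\Phi_s|^2\le\tfrac12|\nabla\varphi_s|^2+s\big(\tfrac12|\nabla\varphi_s|^2+V\big)+s^2V.$$
Hence $e(\Phi_s)\le(1+s+s^2)g(s)$. For $\tau\le\frac14$ we have $(1+\tau+\tau^2)(1+\tau^2)\le1+2\tau$, so
$$\int_0^\tau\big(e(\Phi_s)-c\big)\,ds\le2\tau^2c.$$
The integrand is nonnegative by (7). Some $s\in[\tau/2,\tau]$ therefore has $e(\Phi_s)-c\le4\tau c=\varepsilon c$. For this $s$, (10) gives $\|\nabla^2\Phi_s\|\le2/\tau+\tau\le9/\varepsilon$. ∎

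## IV. Control Design

Each agent will simulate the whole network under a feedback of bounded gain. It drives its simulation with the true disturbances of its contacts and with stored fictitious disturbances for everyone else. The gain bound lets us choose the contacts so that adjacent agents nearly agree on the states that matter to them.

Fix $0<\varepsilon\le1$, take $\Phi$ from Theorem III.3, and set
$$K=\frac{10}\varepsilon,\qquad T=\frac{16}{\varepsilon^3},\qquad\Lambda=\frac{d\,e^{2KT}}{2K}.$$

### A. Reference process

Draw $Y_0$ with density proportional to $e^{2\Phi}$. Put $y=Y_0+\xi$, where $\xi$ is an independent centered Gaussian vector with covariance $I/(2\varepsilon)$. The field
$$b(x)=\nabla\Phi(x)-\varepsilon(x-y)$$
is $K$-Lipschitz. For a continuous path $w$, let $Y(t;w)$ solve
$$Y(t)=Y_0+\int_0^tb(Y(s))\,ds+w(t).$$

**Lemma IV.1.** *If $w$ is a Brownian motion independent of $(y,Y_0)$, then for all $t$,*
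$$\mathbb E\big[V(Y(t))+\tfrac12|b(Y(t))|^2\big]\le(1+\varepsilon)c+\frac{\varepsilon n}4,\qquad\mathbb E|Y(t)-Y_0|^2\le\frac{2n}\varepsilon.$$

*Proof.* Given $y$, the density of $Y_0$ is proportional to $\exp(2\Phi(x)-\varepsilon|x-y|^2)$. This is the stationary density for the drift $b$, so $(y,Y(t))$ has the law of $(y,Y_0)$. The first bound follows from $b(Y_0)=\nabla\Phi(Y_0)+\varepsilon\xi$. The second follows from $\mathbb E|Y(t)-y|^2=n/(2\varepsilon)$. ∎

Let $G(t,s)$ solve $\partial_tG=\nabla b(Y(t))G$ with $G(s,s)=I$, so that $\|G(t,s)\|\le e^{K(t-s)}$. The derivative of $Y(t;w)$ along a Cameron–Martin path $h$ is $\int_0^tG(t,s)\dot h(s)\,ds$. In terms of the $d\times d$ blocks of $G$, define the influence of $j$ on $i$ by
$$I_{ij}=\frac1T\int_0^T\!\!\int_0^t\mathbb E|G_{ij}(t,s)|_F^2\,ds\,dt.$$
Every row and column of $G$ has length at most $\|G\|$. Therefore
$$\sum_jI_{ij}\le\Lambda,\qquad\sum_iI_{ij}\le\Lambda. \tag{11}$$

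Let $\bar w$ be a further independent Brownian motion. For a deterministic set $S$ of agents, let $w^S$ have components $w_j$ for $j\in S$ and $\bar w_j$ otherwise. This is again a standard Brownian motion.

If $S\subset S'$, then $w^S$ and $w^{S'}$ agree outside $S'\setminus S$ and are independent on it. The Gaussian Poincaré inequality [18] bounds the variance of a functional by the mean squared norm of its Cameron–Martin gradient. Applying it conditionally on $(y,Y_0)$ and the common components gives
$$\frac1T\int_0^T\mathbb E\big|Y_i(t;w^S)-Y_i(t;w^{S'})\big|^2dt\le2\sum_{j\in S'\setminus S}I_{ij}. \tag{12}$$

### B. Choice of contacts

**Lemma IV.2.** *For every $r>0$ there are sets $S_i\ni i$, within graph distance $r$ of $i$, with the following properties. Each set has at most $1+e^r$ elements, and each agent lies in at most $1+e^r$ sets. Moreover, with $S_a=\bigcup_{i\in a}S_i$,*
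$$\sum_aM_a\sum_{i\in a}\ \sum_{j\in S_a\setminus S_i}I_{ij}\le\frac{2k\Lambda N}r. \tag{13}$$

*Proof.* Put $\tilde I_{ij}=I_{ij}$ for $i\ne j$ and $\tilde I_{ii}=\Lambda$. Then $I_{ij}\le\tilde I_{ij}\le\Lambda$ and $\sum_{i,j}\tilde I_{ij}\le2\Lambda N$. Let $\rho$ be uniform on $[0,r]$, and define
$$\ell_{ij}=\operatorname{dist}(i,j)+\log(\Lambda/\tilde I_{ij})\in[0,\infty],\qquad S_i=\{j:\ell_{ij}\le\rho\}.$$
We have $i\in S_i$. If $j\in S_i$ and $j\ne i$, then $\operatorname{dist}(i,j)\le r$ and $I_{ij}\ge\Lambda e^{-r}$. Both counting bounds follow from (11).

Fix $a$ and $j$, and let $i^*$ minimize $\ell_{ij}$ over $i\in a$. Consider $i\in a$. If $\ell_{i^*j}=\infty$ or $I_{ij}=0$, this triple contributes nothing to (13). Otherwise, since $\operatorname{dist}(i,i^*)\le1$ and $1+\log t\le t$,
$$\mathbb P(j\in S_a\setminus S_i)\le\frac{\ell_{ij}-\ell_{i^*j}}r\le\frac{1+\log(\tilde I_{i^*j}/\tilde I_{ij})}r\le\frac{\tilde I_{i^*j}}{r\,\tilde I_{ij}}.$$
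Thus
$$\sum_{i\in a}I_{ij}\,\mathbb P(j\in S_a\setminus S_i)\le\frac kr\sum_{i\in a}\tilde I_{ij}.$$
Multiply by $M_a$ and sum over $a$ and $j$, using $\sum_{a\ni i}M_a\le1$. This proves (13) in expectation, and hence for some value of $\rho$. ∎

### C. Near-optimality

**Theorem IV.3.** *Assume **(A0)–(A2)**, let $0<\varepsilon\le1$, and put*
$$r=\frac{2k}\varepsilon\exp\Big(\frac{320}{\varepsilon^4}\Big).$$
*For every initial state there is an admissible $(1+e^r)$-local control with*
$$J(u)\le(1+3\varepsilon)\,c+\varepsilon\sqrt M\,Nd.$$
*Each $S_i$ lies within graph distance $r$ of $i$. The control uses only disturbance increments from the last $32/(\varepsilon^3\sqrt M)$ units of time.*

*Proof.* **Construction.** Take the sets of Lemma IV.2. For now, treat $(y,Y_0,\bar w)$ as a random seed, independent of $w$ and known to all agents. For $0\le t\le T$, define
$$X_i(t)=Y_i(t;w^{S_i}),\qquad\alpha_i(t)=b_i\big(Y(t;w^{S_i})\big).$$
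Because $i\in S_i$,
$$X_i(t)=Y_{0,i}+\int_0^t\alpha_i\,ds+w_i(t).$$
For each single $i$, the triple $(Y_{0,i},X_i,\alpha_i)$ has exactly the law of $(Y_{0,i},Y_i,b_i(Y))$.

For $l=0,1,\dots$, let $X^l$ and $\alpha^l$ be built in this way from the increments $w(lT+\cdot)-w(lT)$, always with the same seed. Put $D^l=x(lT)-Y_0$ and use
$$\hat u(lT+t)=\alpha^l(t)-D^l\,\mathbf 1_{\{t<1\}},\qquad0\le t<T.$$
The resulting state is
$$x(lT+t)=X^l(t)+(1-t)_+D^l.$$
In particular $D^{l+1}=X^l(T)-Y_0$. Given the seed, this control has the stated locality and memory. By Lemma IV.1 and the equality of the single-agent laws, $\mathbb E|D^l|^2\le2n/\varepsilon$ for $l\ge1$.

**Cost.** Fix a period $l\ge1$ and drop its index. Apply (4) to $V_a$ with base point $Y(t;w^{S_a})$:
$$V_a(x)\le(1+\varepsilon)V_a\big(Y(t;w^{S_a})\big)+\frac{2M_a}\varepsilon\sum_{i\in a}\Big(\big|X_i(t)-Y_i(t;w^{S_a})\big|^2+(1-t)_+^2|D_i|^2\Big).$$
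Similarly,
$$\tfrac12|\hat u|^2\le\tfrac{1+\varepsilon}2|\alpha|^2+\varepsilon^{-1}|D|^2\,\mathbf 1_{\{t<1\}}.$$
Sum these bounds, take expectations and average over the period. By Lemma IV.1, (12) and (13), the average cost is at most
$$(1+\varepsilon)\Big((1+\varepsilon)c+\frac{\varepsilon n}4\Big)+\frac{8k\Lambda N}{\varepsilon r}+\frac{4n}{\varepsilon^2T}.$$
Since $2KT=320/\varepsilon^4$, the last two terms equal $\varepsilon n/5$ and $\varepsilon n/4$. The total is at most $(1+3\varepsilon)c+\varepsilon n$.

**Fixing the seed.** Given the seed, all periods $l\ge1$ have the same expected cost. Fix a seed for which this cost does not exceed its mean. By Grönwall's inequality, $X^l$ and $\alpha^l$ then grow at most linearly in the supremum of that period's Brownian increments. The control is therefore admissible, and (5) gives the result. ∎

**Remark 1.** Lemma II.1 and Theorem IV.3 show that $c=\inf J$. Consider any family of networks with $k$, $d$ and $M$ bounded and $\min V=O(N)$. Then $c=O(N)$, and the loss per agent at radius $r$ is $O((\log r)^{-1/4})$, uniformly over the family.

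## V. Agents with Non-Gradient Drift

We now drop **(A0)–(A2)** and give every agent the same single-agent drift. A sequence of costs $q$ is a *bounded family* if each cost is a sum of terms from one finite list of smooth nonnegative functions with bounded Hessians, and each agent enters a bounded number of terms. The family is *confining* if each $q$ tends to infinity at infinity.

A non-gradient drift can power a clock. We use the clock to demand, once per cycle, that certain signs form a codeword. A centralized controller can let the noise choose the codeword. A local controller must essentially choose it in advance, which takes more effort.

### A. A linear model

Agent $j$ has state $(z_j,\xi_j)\in\mathbb R\times\mathbb C$, control $(u_j,v_j)$, and dynamics
$$dz_j=(-z_j+u_j)\,dt+dw_j,\qquad d\xi_j=(\mathrm i\omega\xi_j+v_j)\,dt+dw_j',\qquad\omega=2\pi/P. \tag{14}$$
An agent may also carry further independent Brownian components that do not enter (14). These count as part of its noise in Definition II.1.

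**Lemma V.1.** *Let $\beta=1/2000$. For every $\eta>0$ there are $P\ge1$, a bounded family of costs with $N\to\infty$, and initial states, such that the following hold.*

1. *Some admissible control has $J\le\eta N/P$. Under it, the fourth moment of each agent's state is bounded uniformly in time and in $N$.*
2. *If $m=o(\sqrt N)$, then for large $N$ every admissible $m$-local control has $J\ge\beta N/P$.*

*Proof.* **The network.** We use two standard objects, which exist for infinitely many $N$ with constants independent of $N$ [19], [20].

The first is a bounded-degree expander graph. With $\bar\zeta$ denoting the average of the $\zeta_j$, it satisfies
$$\sum_j|\zeta_j-\bar\zeta|^2\le C_0\sum_{j\sim j'}|\zeta_j-\zeta_{j'}|^2.$$

The second is an expander code. This is a family $\mathcal C$ of at most $\eta N/3$ sets of agents, called checks. The checks have bounded size and each agent lies in boundedly many of them. Write $\operatorname{viol}(A)$ for the number of checks that meet a set $A$ in an odd number of elements. For some $\delta\in(0,\frac1{10}]$,
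$$\operatorname{viol}(A)\ge|A|\quad\text{whenever }|A|\le\delta N. \tag{15}$$

Set $B=16/\delta$. We next choose $P$ large and $\tau$ small, then $Q\ge1$ large, and finally $\kappa$ small, all independently of $N$. Put $\zeta_j=\kappa\xi_j$, and fix three smooth functions:

- an odd nondecreasing $\sigma$ with $\sigma(z)=1$ for $z\ge\tau$;
- a function $h(\zeta)\ge(|\zeta|-1)^2$, with equality for $|\zeta|\ge\frac12$;
- a compactly supported $\chi\ge0$ on $\mathbb C$, with $\int_0^P\chi(e^{\mathrm i\omega t})\,dt=1$ and $\chi(e^{\mathrm i\omega t})=0$ for $0\le t\le P-\tau$.

Pick an agent $j(a)$ in each check $a$, and define
$$q=Q\sum_jh(\zeta_j)+Q\sum_{j\sim j'}|\zeta_j-\zeta_{j'}|^2+B\sum_{a\in\mathcal C}\chi(\zeta_{j(a)})\Big(1-\prod_{j\in a}\sigma(z_j)\Big).$$
The initial state is $z_j=0$, $\zeta_j=1$. Write $A(z)=\{j:z_j<0\}$.

**Part 1.** Take $v_j=e^{\mathrm i\omega t}-\zeta_j$. Then $\mathbb E|\zeta_j-e^{\mathrm i\omega t}|^2\le\kappa$.

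In period $l$, write $z(lP+t)=e^{-t}z(lP)+z^\circ(t)$. Without control, $z^\circ$ is an Ornstein–Uhlenbeck process started at zero. The signs of $z^\circ(P)$ are then independent and uniform, so the event $\operatorname{viol}(A(z^\circ(P)))=0$ has probability at least $2^{-|\mathcal C|}$.

Let $u$ be the Doob transform drift that conditions $z^\circ$ on this event. It is a smooth feedback of $z^\circ$ on $[0,P)$. Its expected energy equals the relative entropy of the conditioned law [21], which is at most $|\mathcal C|\log2\le\eta N/3$.

Before conditioning, the paths $\operatorname{sgn}(z_j^\circ(P))\,z_j^\circ$ are independent of the signs. Their law is therefore unchanged. This gives the moment bounds. It also shows that
$$\sup_{P-\tau\le t\le P}\mathbb P\big(\operatorname{sgn}(z_j^\circ(P))\,z_j(lP+t)<\tau\big)\to0$$
as $P\to\infty$ and $\tau\to0$, uniformly in $j$, $l$ and $N$.

A check term vanishes unless this event occurs for one of its agents. We can thus choose $P$ and $\tau$ so that the check cost per period is at most $\eta N/3$ when $\zeta_{j(a)}$ is replaced by $e^{\mathrm i\omega t}$. The error of that replacement, the first two sums in $q$ and the energy of $v$ total $O(\sqrt\kappa)N$ per period. This is at most $\eta N/3$ for small $\kappa$.

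**Part 2.** Fix an admissible $m$-local control. Write $z=z^*+y$, where $z^*$ is the uncontrolled process and $\dot y=-y+u$ with $y(0)=0$. Then $\int_0^t|u|^2\ge\int_0^t(|y|^2+|\dot y|^2)$. It is therefore enough to rule out, for every period $\mathcal I=[lP,(l+1)P]$ with $l\ge1$, the inequality
$$\mathbb E\int_{\mathcal I}\Big(q+\tfrac12|v|^2+\tfrac12|y|^2+\tfrac12|\dot y|^2\Big)dt\le\beta N. \tag{16}$$
Suppose that (16) holds. Since $P\ge1$, we have $|y(t)|^2\le2\int_{\mathcal I}(|y|^2+|\dot y|^2)$ on $\mathcal I$. Hence $\mathbb E|y(t)|^2\le4\beta N$ there.

*Many checks are violated at every time.* Fix $t\in\mathcal I$. Let $A^{(i)}$ be the set $A(z(t))$ obtained when the noises of agents $1,\dots,i$ are replaced by independent copies. Put $D_i=|A^{(0)}\triangle A^{(i)}|$.

Each $z_j^*(t)$ is a centered Gaussian variable of variance at least $\frac14$. It exceeds $\frac14$ with probability at least $0.3$. Therefore
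$$\mathbb ED_N\ge\sum_j\Big(2(0.3)^2-2\,\mathbb P\big(|y_j(t)|\ge\tfrac14\big)\Big)\ge(0.18-128\beta)N\ge\frac N{10}.$$
Locality gives $|D_{i+1}-D_i|\le m$, so some $i$ has $|\mathbb ED_i-\delta N/2|\le m$. The variable $D_i$ is a function of at most $2N$ independent noises, each of which can change it by at most $m$. The Efron–Stein inequality gives $\operatorname{Var}D_i\le Nm^2=o(N^2)$.

For large $N$, we thus have $\delta N/4\le D_i\le\delta N$ with probability at least $\frac12$. On this event, (15) gives
$$\operatorname{viol}(A^{(0)})+\operatorname{viol}(A^{(i)})\ge\operatorname{viol}(A^{(0)}\triangle A^{(i)})\ge\delta N/4.$$
The two sets have the same law, so
$$\mathbb E\operatorname{viol}(A(z(t)))\ge\delta N/16\qquad(t\in\mathcal I). \tag{17}$$

*The clocks follow a deterministic rotation.* Put $\epsilon_0=Q^{-1}+\kappa^2+m^2/N$ and $\mu(t)=\mathbb E\bar\zeta(t)$. Below, $C$ depends only on $P$ and $C_0$. By (16),
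$$\frac1N\sum_j\int_{\mathcal I}\mathbb E\big[|\zeta_j-\bar\zeta|^2+(|\zeta_j|-1)^2\big]dt\le\frac CQ.$$
Each $\zeta_j$ is independent of all but at most $m^2$ of the variables $\zeta_{j'}$. Hence $\mathbb E|\bar\zeta-\mu|^2\le m^2N^{-2}\sum_j\mathbb E|\zeta_j|^2$. Together these bounds give
$$\frac1N\sum_j\int_{\mathcal I}\mathbb E|\zeta_j-\mu|^2dt+\int_{\mathcal I}(|\mu|-1)^2dt\le C\epsilon_0.$$
Also $\dot\mu=\mathrm i\omega\mu+\kappa\,\mathbb E\bar v$, where $\bar v$ is the average of the $v_j$. By (16), $e^{-\mathrm i\omega t}\mu(t)$ varies by at most $\kappa\sqrt{2P}$ on $\mathcal I$. There is thus a constant $\zeta_*$ of modulus one with
$$\frac1N\sum_j\int_{\mathcal I}\mathbb E|\zeta_j-\zeta_*e^{\mathrm i\omega t}|^2dt\le C\epsilon_0. \tag{18}$$

*Contradiction.* The factor $1-\prod_{j\in a}\sigma(z_j)$ lies in $[0,2]$, and it is at least one when $a$ is violated. Also $\int_{\mathcal I}\chi(\zeta_*e^{\mathrm i\omega t})\,dt=1$. By (17), (18) and the Lipschitz continuity of $\chi$, the expected check cost on $\mathcal I$ is at least
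$$B\delta N/16-C'\sqrt{\epsilon_0}\,N=(1-C'\sqrt{\epsilon_0})N.$$
Here $C'$ is independent of $Q$, $\kappa$ and $N$. For large $Q$, small $\kappa$ and large $N$, this exceeds $N/2$, contradicting (16). ∎

### B. General drifts

**Theorem V.2.** *Let every agent have drift $f(x_i)$, where $f:\mathbb R^d\to\mathbb R^d$ is smooth, globally Lipschitz and not a gradient. There are $\gamma>0$, a confining bounded family of costs with $N\to\infty$, and initial states, with the following property. If $m=o(\sqrt N)$, then for large $N$ every admissible $m$-local control satisfies*
$$J(u)\ge\inf J+\gamma N.$$

*Proof.* We imitate each agent of (14) by a cluster of $L$ agents with drift $f$.

The Jacobian of $f$ is non-symmetric at some point, which we take as the origin. Call this matrix $A$. Choose orthonormal vectors $e_1,e_2$ with
$$\omega_0=\tfrac12(e_2\cdot Ae_1-e_1\cdot Ae_2)>0.$$
Apply Lemma V.1 with $\eta=\beta/8$ and with $N'$ agents. Rescale time and space, preserving the noise intensity, so that the rotation rate becomes $\omega_0$. We obtain a drift $(-\mu_0z,\mathrm i\omega_0\xi)$ and a cost $q^\circ$. Writing $J^\circ$ for the average cost of this model and $\theta=\beta\omega_0/(2\pi)$, the two bounds become $J^\circ\le\theta N'/8$ and $J^\circ\ge\theta N'$.

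**Cluster coordinates.** Let $L$ be even. On the state space $\mathbb R^{Ld}$ of one cluster, use the orthonormal coordinates
$$\xi=L^{-1/2}\sum_{l=1}^L(e_1+\mathrm ie_2)\cdot x_l,\qquad z=L^{-1/2}\sum_{l=1}^L(-1)^le_1\cdot x_l.$$
Let $\Pi$ be the orthogonal projection onto these three directions, and put $x^\perp=(I-\Pi)x$. The true drift of the cluster is $\mathbf f(x)=(f(x_l))_l$. Its target drift is
$$f^\circ(x)=(-\mu_0z,\ \mathrm i\omega_0\xi,\ -\lambda x^\perp),\qquad\lambda>0.$$

Let $\Theta$ be the antisymmetric part of the Jacobian of $\mathbf f-f^\circ$ at zero. Its norm is bounded independently of $L$ and $\lambda$, and $\Pi\Theta\Pi=0$ by the choice of $\omega_0$. Consequently
$$\Theta=(\Theta\Pi-\Pi\Theta)+(\Theta+\Pi\Theta)(I-\Pi),$$
and the first term is symmetric. Constant fields and symmetric linear fields are gradients. There is therefore a quadratic polynomial $U$ with $\mathbf f+\nabla U=f^\circ+E$, where
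$$|E(x)|^2\le C|x^\perp|^2+C\sum_l|x_l|^4\le C'\Big(|x^\perp|^2+|x^\perp|^4+\frac{|\Pi x|^4}L\Big). \tag{19}$$
The constants do not depend on $L$ or $\lambda$.

**Comparison of costs.** To $q^\circ$ add, for each cluster, the term
$$q_1=\mathbf f\cdot\nabla U+\tfrac12|\nabla U|^2+\tfrac12\Delta U+\tfrac12|E|^2.$$
Put $u^\circ=\hat u-f^\circ$. By (3), the long-run cost is unchanged if $q_1+\frac12|\hat u-\mathbf f|^2$ is replaced by $\frac12|u^\circ-E|^2+\frac12|E|^2$. This expression satisfies
$$\tfrac14|u^\circ|^2\le\tfrac12|u^\circ-E|^2+\tfrac12|E|^2\le|u^\circ|^2+\tfrac32|E|^2. \tag{20}$$

The coordinates $(z,\xi)$ obey the rescaled model with control $\Pi u^\circ$. An $m$-local control of the agents is an $Lm$-local control of the clusters. By (20), such a control has $J\ge\frac12J^\circ\ge\theta N'/2$ for large $N'$.

For the upper bound, use the control of Part 1 on $(z,\xi)$. Set the remaining components of $u^\circ$ to zero and start from $x^\perp=0$. Then $x^\perp$ is Gaussian with covariance at most $I/(2\lambda)$. The fourth moments of $\Pi x$ are bounded independently of $L$ and $\lambda$. Taking $L$ large and then $\lambda$ large, (19) and (20) give $J\le(\frac14+\frac1{16})\theta N'$.

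**Regularity of the cost.** We have $|q_1|\le C_1(1+|x|^2)$ for some $C_1>0$. Using a smooth cutoff, interpolate between $q_1$ on a large ball and $C_1(1+|x|^2)$ outside a larger one. The new term is at least $q_1$, has bounded Hessian and tends to infinity. The lower bound is preserved. By the fourth-moment bounds, the upper bound increases by at most $\theta N'/16$ if the ball is large enough.

Finally, add a constant to make the term nonnegative. This shifts all costs equally. The gap is at least $\theta N'/8$ and $N=LN'$, so we may take $\gamma=\theta/(8L)$. ∎

**Corollary V.3.** *Let every agent have the smooth drift $f(x_i)$, with $\nabla f$, $(1+|x|)\nabla^2f$ and $\nabla^3f$ bounded. The following are equivalent.*

1. *The drift $f$ is a gradient.*
2. *For every confining bounded family and every $\eta>0$, there is an $m$ such that each network in the family has, from every initial state, an admissible $m$-local control with $J(u)\le\inf J+\eta N$.*

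*Proof.* Suppose that $f$ is a gradient. Then $V=q+\sum_i(\frac12|f|^2+\frac12\nabla\cdot f)(x_i)$. The added terms are bounded below and have bounded Hessians. After adding a constant per agent, **(A0)–(A2)** hold with $k$ and $M$ uniform over the family, and $c=O(N)$. Theorem IV.3 gives statement 2. The converse is Theorem V.2. ∎

## VI. Conclusions

For Langevin networks satisfying **(A0)–(A2)**, bounded communication suffices for near-optimal long-run control on every interaction graph. The Schrödinger equation enters through Lemma III.2, where it cancels the first- and second-order errors caused by regularizing the value function. For the single-agent drifts of Corollary V.3, the gradient structure is also necessary.

Three questions remain open. The radius in Theorem IV.3 is exponential in a power of $1/\varepsilon$, and we do not know whether a polynomial radius suffices. The controller has memory, and we have not shown that static local state feedback performs equally well. The design also uses the ground state of the whole network, so the result bounds the information that agents exchange but not the computation that they need.
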